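\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,booktabs}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}
\numberwithin{algorithm}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Lmax}{L_{\max}}
\newcommand{\Lres}{L_{\mathrm{res}}}

\begin{document}

\title{The cost of monotone block coordinate descent\\ in nonconvex multiobjective optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors for any fixed number $r$ of objectives, how many partial gradients a method that never increases an objective needs in order to reach an $\epsilon$-Pareto stationary point of a smooth nonconvex problem with $q$ blocks of variables. For $r\geq2$, the answer is $q\Lres\Delta\epsilon^{-2}$, where $\Delta$ is the initial gap and $\Lres$ is the Lipschitz constant of the whole gradient with respect to one block. This constant lies between the blockwise constant, which governs the case $r=1$, and the global constant, which governs deterministic methods. On the most strongly coupled problems considered, the three costs grow as $q$, $q^{3/2}$ and $q^2$. The upper bound is attained by a randomized method that combines partial gradients of different ages, changes at most $r$ blocks per iteration, decreases every objective at every iteration and certifies its output. It also applies to H\"older continuous gradients. The lower bound holds for all randomized zero-respecting monotone methods, even with free function values and with steps in all the variables, and it extends to arbitrary monotone methods whose queries are subject to rounding errors.
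\end{abstract}

\noindent\textbf{Keywords:} Multiobjective optimization; block coordinate descent; monotone methods; lower complexity bounds; restricted Lipschitz constant; Pareto stationarity.

\smallskip
\noindent\textbf{MSC Classification:} 90C29, 90C26, 90C06, 90C60, 65K05.

\section{Introduction}\label{sec:intro}

This paper asks how much work block decomposition can save in multiobjective descent. Since the steepest descent method of Fliege and Svaiter \cite{FS00}, the characteristic property of descent methods for several objectives has been monotonicity: no weights are prescribed, and each iterate is at least as good as the previous one in every objective. If the gradients are $L$-Lipschitz continuous and the initial gap is $\Delta$, steepest descent reaches an $\epsilon$-Pareto stationary point in $O(L\Delta\epsilon^{-2})$ iterations \cite{FVV19}. Bounds under H\"older conditions are given in \cite{CDM20,PG25}, and lower bounds for full gradients in \cite{CDHS20,Sam26}. When the variables form $q$ blocks, steepest descent thus uses $O(qL\Delta\epsilon^{-2})$ partial gradients of each objective.

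With one objective, randomized block descent replaces $L$ in this bound by the blockwise Lipschitz constant $\Lmax$, which may be $q$ times smaller \cite{Nes12,PN15}. The H\"older case is treated in \cite{MG25}. This saving is the main theoretical argument for block methods, and it is obtained by a monotone method.

For several objectives, the closest work is that of Santa Cruz Calder\'on, Matos Ascona, Amaral and Souza \cite{CMAS26}. They proved that monotone steps on single blocks may never approach Pareto stationarity, and they restored convergence by adding a step in all the variables. As they point out, their worst-case bound shows no saving over full gradient methods. Amaral, Assun\c{c}\~ao, Krulikovski and Souza \cite{AAKS26} extended the approach to composite problems and observed savings in experiments. Their bound also involves the global constants, and they left open whether randomized selection yields bounds in terms of the block constants \cite[Remark~4]{AAKS26}. The stochastic block method of Tran and Vicente \cite{TV26} minimizes a prescribed weighted sum and is not monotone. To our knowledge, it has not been known whether a monotone multiobjective method can gain anything from blocks in the worst case.

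Allowing several blocks per step does not by itself remove the obstacle. Suppose that $\nabla f_1$ is spread evenly over the blocks, while $\nabla f_2$ is concentrated on one unknown block. Any sampled block serves to decrease $f_1$, but a common descent direction must involve the exceptional block, and finding it takes about $q$ partial gradients. The search pays off only if that block remains useful for many steps. How long it remains useful depends on how fast its partial gradient changes when the \emph{other} blocks move. This rate is the restricted Lipschitz constant $\Lres$, known from the analysis of asynchronous coordinate descent \cite{LW15,Wri15}.

We show that $\Lres$ determines the complexity of the problem. The contributions are as follows.
\begin{itemize}
\item We give a randomized method that is monotone in every realization, changes at most $r$ blocks per iteration and stops only at $\epsilon$-Pareto stationary points. Its expected cost is $O(rq\log^{7/2}(2q)\,\Lres\Delta\epsilon^{-2})$, and a corresponding bound holds under H\"older conditions (Theorem~\ref{thm:upper}). For fixed $r$, this improves the bounds of \cite{FVV19,CMAS26,AAKS26} for smooth problems by a factor of up to $\sqrt q$, apart from logarithms.
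\item We prove that $\Omega(q\Lres\Delta\epsilon^{-2})$ partial gradients are necessary for monotone methods as soon as $r\geq2$ (Theorem~\ref{thm:lower} and Corollary~\ref{cor:rounding}). Hence the scalar bound in terms of $\Lmax$ has no monotone multiobjective counterpart. The lower bound persists if the objectives may rise by up to $\epsilon^2/\Lres$ above their best previous values.
\end{itemize}
Together with two benchmarks obtained by standard scalar arguments, these results give the following worst-case costs of monotone methods, in units of $\Delta\epsilon^{-2}$ (Theorem~\ref{thm:main}). The middle row omits a factor of at most $O(r\log^{7/2}(2q))$.
\begin{center}
\begin{tabular}{lcc}
\toprule
 & cost & $(\Lmax,\Lres,L)=(1,\sqrt q,q)$\\
\midrule
randomized, $r=1$ & $q\Lmax$ & $q$\\
randomized, $r\geq2$ & $q\Lres$ & $q^{3/2}$\\
deterministic, $r\geq1$ & $qL$ & $q^2$\\
\bottomrule
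\end{tabular}
\end{center}

Several tools come from other settings. Sampling the constraints of a low-dimensional problem goes back to Haussler and Welzl \cite{HW87} and Clarkson \cite{Cla95}. Updates on dyadic time scales are used in interior point methods \cite{LV21}, and descent directions with small support in linearly constrained block descent \cite{TY09}. The lower bound uses the zero-chain framework and the random rotations of \cite{CDHS20,ACDFSW23}. It needs a different kind of instance, because each of our objectives has stationary points that are cheap to find, and only monotonicity keeps a method away from them.

Section~\ref{sec:prelim} fixes the notation, the cost model and the assumptions. Section~\ref{sec:method} describes the method, which is analyzed in Section~\ref{sec:analysis}. The lower bound is proved in Section~\ref{sec:lower}, and conclusions are drawn in Section~\ref{sec:conclusions}. The two benchmarks are proved in Appendix~\ref{app:scalar}.

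\section{Preliminaries}\label{sec:prelim}

Here we specify the problems and the methods to which the results apply.

\subsection{Notation and problem formulation}

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $t_+:=\max\{t,0\}$, and $\Gamma:=\{\gamma\in\R^r_+:\sum_i\gamma_i=1\}$. Vector inequalities are componentwise. The problem is
\begin{equation}\label{eq:mop}
\min_{x\in\R^n}\ F(x)=(f_1(x),\dots,f_r(x)),
\end{equation}
where the $f_i$ are of class $C^1$. The coordinates are split into $q\geq2$ blocks by matrices $U_j\in\R^{n\times n_j}$ whose columns together form the canonical basis. We set $x_{(j)}:=U_j^Tx$ and $\nabla_{(j)}f_i:=U_j^T\nabla f_i$, and we call
\[
D_jF(x):=\big[\nabla_{(j)}f_1(x)\ \cdots\ \nabla_{(j)}f_r(x)\big]\in\R^{n_j\times r}
\]
a \emph{partial Jacobian}. One partial Jacobian is our unit of cost.

\subsection{Stationarity measure and cost model}

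\begin{definition}\label{def:G}
A point $x$ is \emph{$\epsilon$-Pareto stationary} for \eqref{eq:mop} if $G(x)\leq\epsilon$, where
\[
G(x):=\min_{\gamma\in\Gamma}\Big\|\sum_{i=1}^r\gamma_i\nabla f_i(x)\Big\|=\min_{\gamma\in\Gamma}\Big(\sum_{j=1}^q\|D_jF(x)\gamma\|^2\Big)^{1/2}.
\]
\end{definition}

This is the Euclidean measure of \cite{FVV19,Sam26}. It dominates the maximum-norm measure of \cite{CMAS26}, whose bounds hold for both norms. All our comparisons refer to $G$.

The next definition adapts the zero-respecting algorithms of \cite{CDHS20} to blocks. The initial point is translated to the origin.

\begin{definition}\label{def:method}
A \emph{block method} starts at $x^0=0$. For $k=0,1,\dots$, it chooses a block $j_k$, receives $D_{j_k}F(x^k)$ and chooses $x^{k+1}$. A coordinate is \emph{revealed} once a nonzero partial derivative with respect to it has been received, and $x^{k+1}$ must vanish in the coordinates not yet revealed. The choices may depend on a random seed, on the previous answers, and on the entire restriction of $F$ to the subspace of revealed coordinates. For $\nu\geq0$, the method is \emph{$\nu$-monotone} if
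\[
f_i(x^k)\leq f_i(x^l)+\nu\qquad\text{for all } i \text{ and all } l\leq k,
\]
and \emph{monotone} if this holds with $\nu=0$. Its \emph{cost} is $N_\epsilon:=\inf\{k:G(x^k)\leq\epsilon\}$.
\end{definition}

Points may be repeated, so a full gradient takes $q$ queries, and a method that stops is regarded as repeating its last point. A step may change any number of blocks. Function values at trial points, line searches and exact minimization over the revealed coordinates are free, and trial points need not be monotone. The definition covers steepest descent \cite{FS00}, the method of \cite{CMAS26} with linear models and exact subproblem solutions, the method of \cite{AAKS26} on smooth problems, and Algorithm~\ref{alg:main} below.

\subsection{Assumptions}

The upper bound uses two assumptions.

\begin{assumption}\label{ass:holder}
There are $H>0$ and $\beta\in(0,1]$ such that, for all $i$, $j$ and $x,y\in\R^n$,
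\[
\|\nabla_{(j)}f_i(x)-\nabla_{(j)}f_i(y)\|\leq H\|x-y\|^\beta .
\]
\end{assumption}

\begin{assumption}\label{ass:gap}
For some $i_0$, we have $f_{i_0}(x^0)-\inf f_{i_0}\leq\Delta<\infty$.
\end{assumption}

In the Lipschitz case, we distinguish three constants. For all $i$, $j$, $x$, $y$ and $s\in\R^{n_j}$, they satisfy
\begin{equation}\label{eq:constants}
\begin{aligned}
\|\nabla_{(j)}f_i(x+U_js)-\nabla_{(j)}f_i(x)\|&\leq\Lmax\|s\|,\\
\|\nabla f_i(x+U_js)-\nabla f_i(x)\|&\leq\Lres\|s\|,\\
\|\nabla f_i(y)-\nabla f_i(x)\|&\leq L\|y-x\|.
\end{aligned}
\end{equation}

\begin{remark}\label{rem:constants}
For $C^2$ objectives, these constants bound $\|U_j^T\nabla^2f_iU_j\|$, $\|\nabla^2f_iU_j\|$ and $\|\nabla^2f_i\|$. Since $\|\nabla^2f_iU_j\|=\|U_j^T\nabla^2f_i\|$, the second condition in \eqref{eq:constants} is equivalent to Assumption~\ref{ass:holder} with $\beta=1$ and $H=\Lres$. Mollification extends the equivalence to $C^1$ objectives. The smallest constants always satisfy $\Lmax\leq\Lres\leq L\leq\sqrt q\,\Lres$. For convex objectives they also satisfy $\Lres^2\leq\Lmax L$, because $(\nabla^2f_i)^2\preceq L\nabla^2f_i$.
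\end{remark}

Accordingly, we call a triple of positive constants \emph{admissible} if
\begin{equation}\label{eq:admissible}
\Lmax\leq\Lres\qquad\text{and}\qquad \Lres^2/\Lmax\leq L\leq\sqrt q\,\Lres .
\end{equation}
This implies $\Lres\leq\sqrt q\,\Lmax$ and $\Lmax\leq L\leq q\Lmax$. Given an admissible triple, $\Delta$ and $q$, let $\mathcal F_r$ be the class of all possibly nonconvex problems \eqref{eq:mop}, with $q$ blocks of any dimensions, that satisfy \eqref{eq:constants} and $f_i(0)-\inf f_i\leq\Delta$ for \emph{every} $i$.

\section{The method}\label{sec:method}

The method keeps a table of partial Jacobians arranged in levels. Low levels hold small samples that are renewed often. High levels hold large samples that are renewed rarely, and their entries are discounted to allow for their age. The reason this works is that a block which carries a large share of a gradient is hard to find, but also takes long to become useless.

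\subsection{The block subproblem}

A \emph{record} $a$ consists of a block $j_a$, a level $\ell_a\in\{0,1,\dots\}$ and the matrix $D_a=D_{j_a}F(x)$, where $x$ is the iterate at which the record was created. Different records may refer to the same block. For a finite nonempty table $\mathcal T$ of records, we define
\begin{equation}\label{eq:omega}
\omega(\mathcal T):=\min_{\gamma\in\Gamma}\ \max_{a\in\mathcal T}\ 2^{-\ell_a/2}\|D_a\gamma\| .
\end{equation}
The following lemma converts this value into a sparse direction.

\begin{lemma}\label{lem:sub}
There are vectors $d_a\in\operatorname{range}D_a$, $a\in\mathcal T$, at most $r$ of which are nonzero, such that
\begin{equation}\label{eq:direction}
\sum_{a\in\mathcal T}2^{\ell_a/2}\|d_a\|\leq1\qquad\text{and}\qquad\sum_{a\in\mathcal T}D_a^Td_a\leq-\omega(\mathcal T)\,(1,\dots,1).
\end{equation}
\end{lemma}

\begin{proof}
Let $Y_a:=\{D_a^Td:\|d\|\leq2^{-\ell_a/2}\}\subset\R^r$, and let $Y$ be the convex hull of $\bigcup_aY_a$, which is compact. By the minimax theorem,
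\[
\min_{y\in Y}\max_iy_i=\max_{\gamma\in\Gamma}\min_{y\in Y}\langle\gamma,y\rangle=-\omega(\mathcal T).
\]
A minimizer $y^*$ is not an interior point of $Y$, so it lies on a supporting hyperplane. It is then a convex combination of points of $\bigcup_aY_a$ on that hyperplane, and by Carath\'eodory's theorem $r$ points suffice. Grouping them by record gives $y^*=\sum_aD_a^Td_a$ with \eqref{eq:direction}. Projecting $d_a$ onto the range of $D_a$ preserves both inequalities.
\end{proof}

\begin{remark}\label{rem:sub}
The number $r$ of blocks cannot be reduced. For $f_i(x)=x_i+\frac12\|x\|^2$ on $\R^r$ with one variable per block, which is the example of \cite[Proposition~3.1]{CMAS26}, a nonzero step from the origin that leaves $x_i$ unchanged increases $f_i$. Problem \eqref{eq:omega} and its dual depend only on the $r\times r$ matrices $D_a^TD_a$, so their size is independent of the block dimensions. We do not count the arithmetic needed to solve them.
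\end{remark}

\subsection{The algorithm}

Let $\sigma:=\lceil(r+1)\ln(100q)\rceil$, and let $K$ be the least nonnegative integer with $\sigma2^K\geq q$. Set
\begin{equation}\label{eq:parameters}
M:=\lceil12\log_2q\rceil,\qquad
\tau:=\frac{\epsilon}{2\sqrt{q(K+1)}},\qquad
\alpha:=\frac1{\sqrt M}\Big(\frac{\tau}{4H}\Big)^{1/\beta},\qquad
\tau_\ell:=2^{\ell/2}\tau .
\end{equation}
In this section and the next, $k$ counts steps rather than queries.

\begin{algorithm}[ht]
\caption{Monotone block descent with multilevel sampling}\label{alg:main}
Given $x^0$, $\epsilon>0$, $H$ and $\beta$, set $k\leftarrow0$.

\textbf{Step 1.} Compute $D_jF(x^k)$ for $j=1,\dots,q$. If $G(x^k)\leq\epsilon$, stop. Otherwise, begin a new \emph{epoch}: let $\mathcal T$ consist of these $q$ matrices as records of level $K$, and set $t\leftarrow0$.

\textbf{Step 2.} For each $\ell\in\{0,\dots,K-1\}$ such that $2^\ell$ divides $t$, draw a \emph{sample} of $\sigma2^\ell$ blocks independently and uniformly. Replace the records of level $\ell$ by one record $D_jF(x^k)$ for each draw $j$.

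\textbf{Step 3.} If some block has been drawn at least $M$ times in this epoch, go to Step~1.

\textbf{Step 4.} If $\omega(\mathcal T)<\tau$, go to Step~1.

\textbf{Step 5.} Take $(d_a^k)_{a\in\mathcal T}$ as in Lemma~\ref{lem:sub} and set
\[
x^{k+1}:=x^k+\alpha\sum_{a\in\mathcal T}U_{j_a}d_a^k,\qquad k\leftarrow k+1,\qquad t\leftarrow t+1 .
\]
If $t=2^K$, call the epoch \emph{complete} and go to Step~1. Otherwise, go to Step~2.
\end{algorithm}

The algorithm never evaluates $F$. The table may contain every block, but a step changes at most $r$ of them.

\section{Convergence analysis}\label{sec:analysis}

We first prove that every step decreases every objective, whatever the samples. Randomness is needed only to show that epochs are seldom interrupted.

\subsection{Sufficient decrease}

The key estimate is that, within an epoch, the displacement grows like the square root of the number of steps.

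\begin{lemma}\label{lem:drift}
Let Assumption~\ref{ass:holder} hold.
\begin{enumerate}
\item[(a)] If the steps from $x^{k'}$ to $x^{k''}$ belong to one epoch, then $\|x^{k''}-x^{k'}\|^2\leq M\alpha^2(k''-k')$.
\item[(b)] Suppose that Step~4 is reached at $x^k$, and let $\bar x^\ell$ be the iterate at which the current records of level $\ell$ were created. For $x=x^k$ and, if a step is taken, for every $x\in[x^k,x^{k+1}]$,
\[
\|\nabla_{(j)}f_i(x)-\nabla_{(j)}f_i(\bar x^\ell)\|\leq\tau_\ell/4\qquad\text{for all } i,\ j \text{ and } \ell\leq K .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For each record $a$, let $\delta_a:=\sum_{k'\leq k<k''}\|d_a^k\|$, with $d_a^k=0$ when $a$ is not in the table. The record is present during at most $2^{\ell_a}$ steps, and $\|d_a^k\|\leq2^{-\ell_a/2}$. Hence $\delta_a\leq2^{\ell_a/2}$ and, by \eqref{eq:direction},
\[
\sum_a\delta_a^2\leq\sum_a2^{\ell_a/2}\delta_a\leq k''-k' .
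\]
By Step~3, the steps of the epoch use at most $M$ records of each block, including the one of level $K$. Distinct blocks are orthogonal, so the Cauchy--Schwarz inequality gives
\[
\|x^{k''}-x^{k'}\|^2\leq\alpha^2\sum_{j=1}^q\Big(\sum_{a:\,j_a=j}\delta_a\Big)^2\leq M\alpha^2(k''-k').
\]

(b) At most $2^\ell$ steps separate $\bar x^\ell$ from $x^k$ and from $x^{k+1}$. By (a) and convexity of the norm, $\|x-\bar x^\ell\|\leq\sqrt M\,\alpha\,2^{\ell/2}$. By Assumption~\ref{ass:holder} and \eqref{eq:parameters}, the difference of the partial gradients is at most $2^{\beta\ell/2}\tau/4\leq\tau_\ell/4$.
\end{proof}

\begin{theorem}\label{thm:decrease}
Under Assumption~\ref{ass:holder}, every step of Algorithm~\ref{alg:main} satisfies
\[
f_i(x^{k+1})\leq f_i(x^k)-\tfrac34\alpha\tau,\qquad i=1,\dots,r .
\]
\end{theorem}

\begin{proof}
Let $x(s):=x^k+s(x^{k+1}-x^k)$. By Lemma~\ref{lem:drift}(b),
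\[
f_i(x^{k+1})-f_i(x^k)=\alpha\int_0^1\sum_a\langle\nabla_{(j_a)}f_i(x(s)),d_a^k\rangle\,ds
\leq\alpha\sum_a\Big([D_a^Td_a^k]_i+\frac{\tau_{\ell_a}}4\|d_a^k\|\Big).
\]
By \eqref{eq:direction}, the right-hand side is at most $\alpha(-\omega(\mathcal T)+\tau/4)$, and Step~4 ensures $\omega(\mathcal T)\geq\tau$.
\end{proof}

\subsection{Complexity bounds}

A sample of level $\ell$ drawn at $x$ is \emph{representative} if, for every $\gamma\in\Gamma$, it meets the set
\[
B_\ell(x,\gamma):=\{j:\|D_jF(x)\gamma\|\geq\tau_\ell\}
\]
whenever this set has at least $q2^{-\ell}$ elements. An epoch is \emph{regular} if all its samples are representative and it is not interrupted in Step~3.

\begin{lemma}\label{lem:regular}
Let Assumption~\ref{ass:holder} hold.
\begin{enumerate}
\item[(a)] An epoch uses at most $q(2K+1)$ partial Jacobians. Conditionally on the past, it is regular with probability at least $1/2$.
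\item[(b)] A regular epoch that is not complete ends at a point with $G(x^k)\leq\epsilon$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $K=0$, no samples are drawn. Otherwise, $\sigma2^K<2q$ and $K\leq\log_2q$. An epoch then contains at most $2^{K+1}\leq q$ samples and at most $K\sigma2^K\leq2qK$ draws, which proves the first claim.

For $m\geq d\geq2$, a family of $m$ real polynomials of degree at most $e$ in $d$ variables has at most $(50em/d)^d$ sign patterns \cite[Theorem~6.2.1]{Mat02}. Applied to the $q$ polynomials $\gamma\mapsto\|D_jF(x)\gamma\|^2-\tau_\ell^2$, this shows that there are at most $(100q)^r$ different sets $B_\ell(x,\gamma)$ for fixed $x$ and $\ell$. The same bound is trivial if $r=1$ or $q<r$.

A sample is independent of the point at which it is drawn. It misses a given set of at least $q2^{-\ell}$ blocks with probability at most $(1-2^{-\ell})^{\sigma2^\ell}\leq\exp(-\sigma)$. Hence the probability that some sample of the epoch is not representative is at most $q(100q)^r\exp(-\sigma)\leq1/100$.

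The number of draws of a given block is dominated by a binomial variable $X$ with mean at most $2K\leq M/6$. The Chernoff bound gives $\Pr(X\geq M)\leq2^{-M}\leq q^{-12}$. Thus Step~3 interrupts the epoch with probability at most $q^{-11}$.

(b) The epoch ends in Step~4, so there is $\gamma\in\Gamma$ with $\|D_a\gamma\|<\tau_{\ell_a}$ for all $a\in\mathcal T$. Therefore $B_K(\bar x^K,\gamma)$ is empty, and $|B_\ell(\bar x^\ell,\gamma)|<q2^{-\ell}$ for $\ell<K$. By Lemma~\ref{lem:drift}(b), the inequality $\|D_jF(x^k)\gamma\|\geq\frac54\tau_\ell$ holds for no block if $\ell=K$, and for fewer than $q2^{-\ell}$ blocks if $\ell<K$. Splitting the blocks according to these thresholds,
\[
G(x^k)^2\leq\sum_{j=1}^q\|D_jF(x^k)\gamma\|^2
\leq\frac{25}{16}\Big(q\tau_0^2+\sum_{\ell=0}^{K-1}q2^{-\ell}\tau_{\ell+1}^2\Big)
=\frac{25}{16}\,q\tau^2(2K+1)\leq\epsilon^2 .\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:upper}
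Under Assumptions~\ref{ass:holder} and~\ref{ass:gap}, Algorithm~\ref{alg:main} stops almost surely, and it returns an $\epsilon$-Pareto stationary point. The expected number of partial Jacobians is at most
\begin{equation}\label{eq:upper}
3(2K+1)\Big(q+\frac{\sigma\Delta}{\alpha\tau}\Big)
=O\Big(q\log(2q)+r\,\big(\log(2q)\big)^{3+\frac1{2\beta}}\,H^{1/\beta}\Delta\Big(\frac{\sqrt q}{\epsilon}\Big)^{\frac{1+\beta}\beta}\Big),
\end{equation}
where the implied constant depends only on $\beta$. For $\beta=1$, the bound is
\[
O\big(q\log(2q)+rq\log^{7/2}(2q)\,\Lres\Delta\epsilon^{-2}\big).
\]
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:decrease}, no step increases $f_{i_0}$, and a complete epoch decreases it by at least $\frac34\alpha\tau2^K\geq\frac34\alpha\tau q/\sigma$. So there are at most $N:=4\sigma\Delta/(3q\alpha\tau)$ complete epochs. By Lemma~\ref{lem:regular}(b), the algorithm stops immediately after a regular epoch that is not complete. Hence at most $N+1$ epochs are regular.

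By Lemma~\ref{lem:regular}(a), the expected number of epochs is at most $2(N+1)$. Including the final execution of Step~1, the expected cost is at most $q+2q(2K+1)(N+1)$, which does not exceed the left-hand side of \eqref{eq:upper}. The order follows from \eqref{eq:parameters}, $\sigma=O(r\log(2q))$ and $K\leq\log_2q$.
\end{proof}

\begin{remark}\label{rem:holder}
Assumption~\ref{ass:holder} is stronger than the one-sided condition of \cite{CMAS26}. Under it, the H\"older constant of the full gradients may be as large as $\sqrt q\,H$. In that case, the bound of \cite{CMAS26} on the number of partial Jacobians grows as $q^{1+1/(2\beta)}$, whereas \eqref{eq:upper} grows as $q^{1/2+1/(2\beta)}$, apart from logarithms. The order in $\epsilon$ is the same.
\end{remark}

\section{Lower bounds}\label{sec:lower}

We now show that $\Lres$ cannot be replaced by $\Lmax$ in Theorem~\ref{thm:upper}. The instance has $T$ phases, each of which forces a search for a hidden block. The main task is to make a phase worth only a small fraction $\theta$ of the decrease that such a block would normally provide, without creating an approximately stationary point that a monotone method can reach.

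\subsection{The hard instance}

Fix three $C^\infty$ functions:
\begin{itemize}
\item a step $\chi:\R\to[0,1]$, with $\chi=0$ on $(-\infty,0]$, $\chi=1$ on $[1,\infty)$ and $0\leq\chi'\leq2$;
\item an odd nondecreasing $\psi:\R\to[-2,2]$, equal to the identity on $[-1,1]$ and constant on $[2,\infty)$;
\item a bump $\xi:\R^2\to[0,1]$, equal to $1$ near the origin, with compact support in $(-\frac14,\frac14)^2$.
\end{itemize}
We write $\psi_c(t):=c\,\psi(t/c)$ and $\chi_k(u):=\chi(u-k)$. Fix the absolute constants
\[
A:=150,\quad\Lambda:=2000,\quad R:=\Lambda+21,\quad P:=2R+\Lambda+5,\quad
\theta_0:=\min\Big\{\frac1{A^2},\frac1{6\sup\|\nabla\xi\|}\Big\},
\]
and let $\theta\in(0,\theta_0]$. Define
\[
p(u):=\int_u^\infty\min\{1,(P+\tfrac12-t)_+\}\,dt,\qquad
\pi(u,w):=p(u)+u\,\xi(u/\theta,w/\theta).
\]
The function $p$ is nonnegative and nonincreasing, $p'$ is $1$-Lipschitz, and
\begin{equation}\label{eq:p}
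p(u)=P-u\quad\text{for } u\leq P-\tfrac12,\qquad\qquad p'(u)^2=\min\{1,2p(u)\}.
\end{equation}
Let $\mathcal B:=\{(u,w):|u|,|w|<\theta/4\}$. On $\mathcal B$ we have $|\pi-P|\leq\frac14$, and near any point outside $\mathcal B$ we have $\pi=p$. In particular, $\pi\geq0$.

With $e(u):=1-\chi((u-4)/\Lambda)$ and $W(S):=1-\chi(S/R-1)$, let
\begin{align*}
g(z,u,v,w;S)&:=\theta e(u)\big[\chi(S-1)\psi_{1/8}(z)-\psi_6(z)\big]+(1-\chi_1(u))\,\psi(v)^2,\\
h(z,u,v,w)&:=\theta e(u)\,(\psi_6(z)-1)_+^2+(1-\chi_2(u))\,\chi(z)\,\psi_{1/4}(w)+V(u,v),\\
V(u,v)&:=(\chi_1(u)-\chi_3(u))\,\psi(v)+\chi_3(u)\,e(u)\,A\theta\,\psi\big(v/(A\sqrt\theta)\big).
\end{align*}
Both $g$ and $h$ vanish when $u\geq\Lambda+4$ and when $(z,u,v,w)=0$. For $y=(y_1,\dots,y_T)\in\R^{4T}$, with $y_t=(z_t,u_t,v_t,w_t)$, and for $b\in[-1,1]$, we set
\begin{equation}\label{eq:phi}
\varphi_b(y):=\theta\sum_{t=1}^T\pi(u_t,w_t)+\sum_{t=1}^TW(S_t)\big[g(y_t;S_t)+b\,h(y_t)\big],\qquad S_t:=\sum_{s<t}p(u_s).
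\end{equation}
The $t$-th term of the second sum is called \emph{patch} $t$. The objectives will be $\varphi_1$ and $\varphi_{-1}$, so the $\varphi_b$ are their convex combinations.

The variables have the following roles. The clock $u_t$ produces the decrease of phase $t$, but it is locked until $w_t$, which lies in the hidden block, is moved. The variable $z_t$ is released when the earlier phases are almost finished, and it switches on the slope of $w_t$. As the clock advances, this slope is switched off again. That operation alone would create approximately stationary points, and $v_t$ is there to prevent them.

\begin{lemma}\label{lem:instance}
There is an absolute constant $\ell_0\geq1$ such that, for all $T$, $\theta\leq\theta_0$ and $b\in[-1,1]$:
\begin{enumerate}
\item[(a)] $\nabla\varphi_b$ is $\ell_0$-Lipschitz, and $\varphi_b(0)-\inf\varphi_b\leq\theta TP+7$.
\item[(b)] If $u_t=w_t=0$, then $\partial_{u_t}\varphi_b(y)=0$.
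\item[(c)] If $y_t=0$ and $S_t\geq2$, then $\nabla_{y_t}\varphi_b(y)=0$.
\item[(d)] If $y_s=0$ for all $s\geq t$ and $S_t<2$, then $\varphi_b(y)\leq\theta\big((T-t+1)P+2\big)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Patch $t$ vanishes outside the closed set $\{S_t\leq2R,\ u_t\leq\Lambda+4\}$. These sets are pairwise disjoint, because
\begin{equation}\label{eq:disjoint}
u_t\leq\Lambda+4\quad\Longrightarrow\quad S_s\geq p(u_t)\geq2R+1\quad\text{for all } s>t .
\end{equation}
Thus, near any point, at most one patch is not identically zero.

As a function of $(y_t,S)$, the expression $W(g+bh)$ has a bounded and Lipschitz gradient, with absolute constants. Indeed, the only factor with an argument scaled by $\theta$ is $A\theta\psi(v/(A\sqrt\theta))$, whose first two derivatives are $\sqrt\theta\,\psi'$ and $\psi''/A$. Moreover, $\nabla S_t$ is $1$-Lipschitz, and $\|\nabla S_t\|^2\leq2S_t$ by \eqref{eq:p}, so $\nabla S_t$ is bounded by an absolute constant near the support of patch $t$. Hence the gradient of the second sum in \eqref{eq:phi} is locally, and therefore globally, Lipschitz with an absolute constant. The first sum is separable, and the second derivatives of $\theta u\,\xi(u/\theta,w/\theta)$ are bounded independently of $\theta$.

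Finally, $\varphi_b(0)=\theta TP$, $\pi\geq0$ and $|g|+|h|\leq\frac{13}2+434\,\theta\leq7$.

(b) We have $\partial_u\pi(0,0)=-1+1=0$. Patch $t$ does not depend on $u_t$ for $u_t<1$, and the later patches vanish near $y$ by \eqref{eq:disjoint}.

(c) The derivative in $u_t$ vanishes by (b). At $y_t=0$, the derivatives of $\pi$, $g$ and $h$ in $v_t$ and $w_t$ vanish, $\partial_zh=0$, and $\partial_zg=\theta(\chi(S_t-1)-1)=0$.

(d) For $s<t$, we have $p(u_s)<2$, so $u_s>\Lambda+4$. Hence all the patches are zero at $y$, and $\varphi_b(y)=\theta(S_t+(T-t+1)P)$.
\end{proof}

The next lemma is the core of the lower bound. It uses the upper bounds on \emph{both} objectives, which together control $g+|h|$.

\begin{lemma}\label{lem:core}
Let $1\leq t\leq T-1$. Suppose that $y_s=0$ for all $s>t$ and that
\[
\max\{\varphi_1(y),\varphi_{-1}(y)\}\leq\theta\big((T-t+1)P+3\big).
\]
Then, for every $b\in[-1,1]$,
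\[
\|\nabla_{z,u,v}\,\varphi_b(y)\|\geq\frac\theta{4A}\qquad\text{or}\qquad\|\nabla_w\varphi_b(y)\|\geq\frac1{24},
\]
where the two gradients collect the indicated variables of all the phases.
\end{lemma}

\begin{proof}
Write $\pi_s:=\pi(u_s,w_s)$. The hypothesis reads
\begin{equation}\label{eq:level}
\theta\sum_{s\leq t}\pi_s+\sum_{s\leq t}W(S_s)\,g(y_s;S_s)+\Big|\sum_{s\leq t}W(S_s)\,h(y_s)\Big|\leq\theta(P+3).
\end{equation}
We shall also use the following consequence of \eqref{eq:p}:
\begin{equation}\label{eq:S}
S_a\geq1\quad\Longrightarrow\quad\sum_{s<a}p'(u_s)^2\geq1 .
\end{equation}

Suppose first that $u_s>\Lambda+4$ for all $s\leq t$. Only patch $t+1$ can be nonzero near $y$, and at $y_{t+1}=0$ it vanishes for every value of $S_{t+1}$. Hence $\partial_{u_s}\varphi_b=\theta p'(u_s)$ for $s\leq t$. If $S_{t+1}\geq1$, the claim follows from \eqref{eq:S}. Otherwise, $\partial_{z_{t+1}}\varphi_b=-\theta$.

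From now on, suppose that $u_a\leq\Lambda+4$ for some $a\leq t$. At most one patch is nonzero and $g\geq-13\theta$, so \eqref{eq:level} gives $\sum_{s\leq t}\pi_s\leq P+16$. Since $\pi_a\geq P-\Lambda-4$,
\[
\sum_{s<a}\pi_s\leq\Lambda+20<R .
\]
It follows that, for $s<a$, we have $(u_s,w_s)\notin\mathcal B$, $\pi_s=p(u_s)$ and $u_s>\Lambda+4$. In particular, $S_a<R$. Together with \eqref{eq:disjoint}, this shows that near $y$ the second sum in \eqref{eq:phi} equals $g(y_a;S_a)+b\,h(y_a)$.

We drop the index $a$ from $z,u,v,w$ and $S$. By \eqref{eq:level},
\begin{equation}\label{eq:gh}
g+|h|\leq\theta(P+3-\pi_a).
\end{equation}
If $u\leq4$, the right-hand side is at most $7\theta$. The first terms of $g$ and $h$ are bounded in absolute value by $13\theta$ and $121\theta$, so
\begin{equation}\label{eq:pin}
(1-\chi_1(u))\psi(v)^2+\big|(1-\chi_2(u))\chi(z)\psi_{1/4}(w)+V(u,v)\big|\leq141\,\theta<A\theta\qquad\text{if } u\leq4 .
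\end{equation}

\emph{Case 1: $(u,w)\in\mathcal B$.} Suppose that $S\geq1$. For $s<a$,
\[
\partial_{u_s}\varphi_b=\theta p'(u_s)\big[1+\chi'(S-1)\psi_{1/8}(z)\big].
\]
The bracket is at least $\frac12$, and \eqref{eq:S} gives the claim.

Suppose that $S<1$. Then, near $y$,
\[
g=-\theta\psi_6(z)+\psi(v)^2,\qquad h=\theta(\psi_6(z)-1)_+^2+\chi(z)w .
\]
Since $|w|<\theta/4$ and $\pi_a\geq P-\frac14$, inequality \eqref{eq:gh} yields $(\psi_6(z)-1)_+^2-\psi_6(z)\leq\frac72$. Hence $|\psi_6(z)|<4$, so $\psi_6(z)=z$ and
\[
\partial_z\varphi_b=-\theta+2b\theta(z-1)_++b\chi'(z)w .
\]
If $z\leq1$, or if $z>1$ and $|b|\leq\frac1{12}$, this is at most $-\theta/2$. If $z>1$ and $|b|>\frac1{12}$, then, by the choice of $\theta_0$,
\[
|\partial_w\varphi_b|=|b+u\,\partial_2\xi(u/\theta,w/\theta)|\geq\tfrac1{12}-\tfrac1{24}=\tfrac1{24}.
\]

\emph{Case 2: $(u,w)\notin\mathcal B$.} We prove that
\begin{equation}\label{eq:clock}
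\partial_u\varphi_b\leq-\frac\theta2+2A\,|\partial_v\varphi_b|\,\mathbf 1_{\{u\leq4\}}-\frac\theta2\,\mathbf 1_{\{u\leq4\}} .
\end{equation}
This suffices, since then either $|\partial_v\varphi_b|\geq\theta/(4A)$ or $\partial_u\varphi_b\leq-\theta/2$. The first sum in \eqref{eq:phi} contributes $-\theta$ to $\partial_u\varphi_b$.

We first note that $|v|<1$ if $1\leq u\leq3$. Otherwise, since $V=\chi_1(u)\psi(v)$ and $|\psi_{1/4}|\leq\frac12$, the left-hand side of \eqref{eq:pin} would be at least $(1-\chi_1)+\chi_1-\frac12>A\theta$. We now distinguish five ranges of $u$.
\begin{enumerate}
\item[(i)] If $u\leq1$, then $\partial_u\varphi_b=-\theta$.
\item[(ii)] If $1\leq u\leq2$, then
\[
\partial_u\varphi_b=-\theta+\chi_1'(u)(bv-v^2),\qquad\partial_v\varphi_b=2(1-\chi_1(u))v+\chi_1(u)b .
\]
If $bv\leq0$, then $\partial_u\varphi_b\leq-\theta$. If $bv>0$, the two terms of $\partial_v\varphi_b$ have the same sign, and $|b|,|v|\leq1$ gives $|\partial_v\varphi_b|\geq bv$. In both cases, $\partial_u\varphi_b\leq-\theta+2|\partial_v\varphi_b|$.
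\item[(iii)] If $2\leq u\leq3$, then $\partial_v\varphi_b=b$ and
\[
\partial_u\varphi_b=-\theta-b\,\chi_2'(u)\chi(z)\psi_{1/4}(w)\leq-\theta+|\partial_v\varphi_b| .
\]
\item[(iv)] If $3\leq u\leq4$, then \eqref{eq:pin} says that $|V|<A\theta$. Here $V$ is a convex combination of $\psi(v)$ and $A\theta\psi(v/(A\sqrt\theta))$. These have the same sign and, since $A\sqrt\theta\leq1$, both have absolute value at least $A\theta$ when $|v|\geq A\sqrt\theta$. Hence $|v|<A\sqrt\theta$, so that
\[
V=\rho(u)v,\qquad\rho(u):=1-\chi_3(u)+\chi_3(u)\sqrt\theta\geq\sqrt\theta .
\]
It follows that $|v|\leq A\theta/\rho\leq A\rho$. Since $\partial_v\varphi_b=b\rho$ and $|\rho'|\leq2$,
\[
\partial_u\varphi_b=-\theta+b\rho'v\leq-\theta+2A|\partial_v\varphi_b| .
\]
\item[(v)] If $4<u\leq\Lambda+4$, then $g+bh$ is $\theta e(u)$ times a quantity that does not depend on $u$ and is bounded by $13+121+2A=434$ in absolute value. Hence $\partial_u\varphi_b\leq-\theta+868\,\theta/\Lambda\leq-\theta/2$.
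\end{enumerate}
This proves \eqref{eq:clock} and the lemma.
\end{proof}

\subsection{The cost of monotonicity}

We now spread $z_t,u_t,v_t$ over many blocks and place each $w_t$ in a single random block.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $r\geq2$, let $(\Lmax,\Lres,L)$ be admissible, and suppose that $\epsilon^2\leq c\Lmax\Delta$ and $0\leq\nu\leq\epsilon^2/\Lmax$. For every $\nu$-monotone block method, there is $F\in\mathcal F_r$ such that, with probability at least $1/2$,
\begin{equation}\label{eq:lower}
N_\epsilon>c\,q\,\Delta\,\min\Big\{\frac{\Lres}{\epsilon^2},\frac1\nu\Big\},
\end{equation}
where $1/0:=\infty$.
\end{theorem}

\begin{proof}
\emph{The problem.} Set
\[
\mu:=\min\Big\{\frac{\Lres}{\Lmax},\frac{\epsilon^2}{\nu\Lmax}\Big\}\in[1,\sqrt q],\qquad m:=\lfloor\mu^2\rfloor,\qquad\theta:=\frac{\theta_0}{\sqrt m},\qquad c_1:=\frac{\theta_0}{4A},
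\]
\[
\lambda:=\frac{2\ell_0\epsilon}{c_1\Lmax},\qquad\kappa:=\frac{\Lmax\lambda^2}{\ell_0}=\frac{4\ell_0\epsilon^2}{c_1^2\Lmax},\qquad T:=\Big\lfloor\frac{\Delta}{2\kappa\theta P}\Big\rfloor .
\]
Then $\kappa\theta\geq\epsilon^2/(\mu\Lmax)\geq\nu$. If $c$ is small enough, then $\Delta\geq14\kappa$, $T\geq2$, and $(T-1)q/8$ is at least the right-hand side of \eqref{eq:lower}.

Each block is a copy of $\R^{4T}$. Given $J=(J_1,\dots,J_T)\in\{1,\dots,q\}^T$, let $E_j$ be the diagonal $0$--$1$ matrix that keeps the entries $z_t,u_t,v_t$ exactly when $j\leq m$, and the entry $w_t$ exactly when $j=J_t$. Put $Ex:=\sum_jE_jx_{(j)}$ and
\[
f_1(x):=\kappa\,\varphi_1(Ex/\lambda),\qquad f_2(x)=\dots=f_r(x):=\kappa\,\varphi_{-1}(Ex/\lambda).
\]
We have $\|E_j\|\leq1$ and $\|E\|=\sqrt m$. By Lemma~\ref{lem:instance}(a), the inequalities \eqref{eq:constants} hold with the constants $\Lmax$, $\sqrt m\,\Lmax\leq\Lres$ and $m\Lmax\leq L$. Each objective has gap at most $\kappa(\theta TP+7)\leq\Delta$. Hence $F\in\mathcal F_r$. For $y=Ex/\lambda$,
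\[
G(x)^2=\frac{\kappa^2}{\lambda^2}\min_{|b|\leq1}\Big(m\|\nabla_{z,u,v}\,\varphi_b(y)\|^2+\|\nabla_w\varphi_b(y)\|^2\Big).
\]
Thus $G(x)\geq c_1\kappa/\lambda=2\epsilon$ whenever Lemma~\ref{lem:core} applies to $y$.

\emph{The method must pass through the phases.} Let $y^k:=Ex^k/\lambda$ and $k_t:=\inf\{k:S_t(y^k)<2\}$, so that $0=k_1\leq\dots\leq k_T\leq\infty$. By Lemma~\ref{lem:instance}(c) and induction on $k$, the queries with $k<k_t$ reveal no coordinate of phase $t$. Hence $y_t^k=0$ for $k\leq k_t$.

Let $t\leq T-1$ and $k_t\leq k\leq k_{t+1}$, with $k$ finite. Then $y_s^k=0$ for $s>t$. Lemma~\ref{lem:instance}(d) applies at $y^{k_t}$, and $\nu$-monotonicity gives
\[
\varphi_{\pm1}(y^k)\leq\varphi_{\pm1}(y^{k_t})+\nu/\kappa\leq\theta\big((T-t+1)P+3\big).
\]
By Lemma~\ref{lem:core}, $G(x^k)\geq2\epsilon$. Therefore $N_\epsilon\geq k_T$.

\emph{Each phase requires a search.} Draw $J_1,\dots,J_T$ independently and uniformly. Call phase $t\leq T-1$ \emph{short} if $k_{t+1}<\infty$ and $k_{t+1}-k_t\leq q/4$. Fix the seed and all $J_s$ with $s\neq t$. Consider the \emph{reference run} of the method, on the problem of $\mathcal F_r$ in which no $E_j$ keeps $w_t$. This run does not depend on $J_t$.

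As long as no coordinate $w_t$ is revealed, the two problems agree on the revealed subspace. Their answers can differ only in the entry $w_t$ of block $J_t$, and this entry is zero for $k<k_t$. So the two runs choose the same points and blocks up to and including the first $k^*\geq k_t$ with $j_{k^*}=J_t$, or forever if there is no such index.

For $k\leq k^*$ we have $w_t^k=0$. By Lemma~\ref{lem:instance}(b) and induction, also $u_t^k=0$, so $S_{t+1}(y^k)\geq P$. Consequently, phase $t$ can be short only if $J_t$ is among the first $\lfloor q/4\rfloor$ blocks that the reference run queries from time $k_t$ on. This has probability at most $1/4$.

By Markov's inequality, with probability at least $1/2$ fewer than half of the $T-1$ phases are short. In that event, $N_\epsilon\geq k_T>(T-1)q/8$. By averaging, the same probability bound holds for some fixed $J$.
\end{proof}

\begin{remark}\label{rem:price}
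Randomized block descent applied to $f_1$ alone finds an $\epsilon$-Pareto stationary point of this instance at expected cost $O(q\Lmax\Delta\epsilon^{-2})$. The extra factor $\Lres/\Lmax$ is therefore caused by monotonicity. The case $\nu>0$ applies to nonmonotone rules whose allowed increases have sum at most $\nu$, such as those of \cite{PG25}. They cannot improve the order of the lower bound unless $\nu$ exceeds $\epsilon^2/\Lres$.
\end{remark}

Some restriction on the information is needed for our instance, since exact function values outside the revealed subspace would locate $J_t$ by bisection. An arbitrarily small rounding error is enough. We say that an oracle has \emph{precision} $\eta$ if it may replace each submitted point $x$ by an undisclosed point $\tilde x$, with $\|\tilde x-x\|\leq\eta\|x\|$, before answering exactly.

\begin{corollary}\label{cor:rounding}
Let the parameters be as in Theorem~\ref{thm:lower}, and let $\eta>0$. Consider any randomized algorithm that makes a bounded number of requests for values of $F$ and for partial Jacobians, at arbitrary points. Let $\tilde x^0=0,\tilde x^1,\dots$ be the rounded points at which it requests partial Jacobians. There are $F\in\mathcal F_r$ and an oracle of precision $\eta$ for which the following holds with probability at least $1/3$: whenever $\tilde x^0,\dots,\tilde x^k$ is $\nu$-monotone and $G(\tilde x^k)\leq\epsilon$, the index $k$ exceeds the right-hand side of \eqref{eq:lower}.
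\end{corollary}

\begin{proof}
Let $Q_1,\dots,Q_q\in\R^{d\times4T}$ be independent uniformly distributed matrices with orthonormal columns, and let $Q:=\operatorname{diag}(Q_1,\dots,Q_q)$. For an instance $F$ of Theorem~\ref{thm:lower}, the problem $x\mapsto F(Q^Tx)$ also belongs to $\mathcal F_r$. Let the oracle obtain $\tilde x$ by removing from $x$ its components along the columns of $Q$ that correspond to unrevealed coordinates.

With $Q$ regarded as part of the seed, the points $Q^T\tilde x^k$ are generated by a block method for $F$. We make this method $\nu$-monotone by stopping it before the first violation, which it can detect from the free function values. Theorem~\ref{thm:lower} then gives an $F$ for which the conclusion holds with probability at least $1/2$.

The answers depend on $Q$ only through its revealed columns. Conditionally on these and on the algorithm's own seed, each other column of $Q_j$ is uniform on the unit sphere of a subspace of dimension at least $d-4T$. Hence the conditional expectation of $\|\tilde x-x\|^2$ is at most $4T\|x\|^2/(d-4T)$. For large $d$, Markov's inequality and a union bound show that all the requests satisfy $\|\tilde x-x\|\leq\eta\|x\|$ with probability at least $5/6$. Let the oracle leave $x$ unchanged when this inequality fails. The conclusion then holds with probability at least $1/3$, and we fix $Q$ by averaging.
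\end{proof}

\subsection{Comparison with scalar and deterministic methods}

Let $\mathcal N_r$ be the infimum, over monotone block methods, of $\sup_{F\in\mathcal F_r}\mathbb E\,N_\epsilon$. Let $\mathcal N_r^{\mathrm{det}}$ be the same quantity for deterministic methods. The following benchmarks combine the function of \cite{CDHS20} with an adversary argument in the style of \cite{WS16}. They are included for comparison, and we claim no novelty for the technique. The proof is in Appendix~\ref{app:scalar}.

\begin{proposition}\label{prop:benchmarks}
For admissible constants and $\epsilon^2\leq c\Lmax\Delta$, with $c>0$ a small absolute constant,
\[
\mathcal N_1=\Theta(q\Lmax\Delta\epsilon^{-2})\qquad\text{and}\qquad\mathcal N_r^{\mathrm{det}}=\Theta(qL\Delta\epsilon^{-2})\quad\text{for all } r\geq1 .
\]
\end{proposition}

\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ such that, for all $q\geq2$, $r\geq2$, admissible constants and $\epsilon^2\leq c\Lmax\Delta$,
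\[
c\,\frac{q\Lres\Delta}{\epsilon^2}\ \leq\ \mathcal N_r\ \leq\ C\,r\log^{7/2}(2q)\,\frac{q\Lres\Delta}{\epsilon^2}.
\]
In particular, if $\Lres=\sqrt q\,\Lmax$ and $L=q\Lmax$, then
\[
\frac{\mathcal N_r}{\mathcal N_1}\geq c\sqrt q\qquad\text{and}\qquad\frac{\mathcal N_r^{\mathrm{det}}}{\mathcal N_r}\geq\frac{c\sqrt q}{r\log^{7/2}(2q)} .
\]
\end{theorem}

\begin{proof}
The lower bound is Theorem~\ref{thm:lower} with $\nu=0$. Algorithm~\ref{alg:main} queries only its current iterate, and its steps are combinations of partial gradients already received, by Lemma~\ref{lem:sub}. By Theorem~\ref{thm:decrease}, it is a monotone block method. The upper bound now follows from Theorem~\ref{thm:upper} and Remark~\ref{rem:constants}, since $\Lres\Delta\epsilon^{-2}\geq1$. The ratios follow from Proposition~\ref{prop:benchmarks}.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

Block decomposition does reduce the worst-case cost of monotone multiobjective descent, and steps on $r$ blocks suffice to obtain the reduction. With one objective, randomization replaces the global Lipschitz constant by the blockwise one. With two or more, it replaces the global constant by the restricted one, and no monotone block method does better by more than a factor $O(r\log^{7/2}(2q))$. Thus the obstruction found in \cite{CMAS26} has a quantitative counterpart that remains when arbitrary joint steps are allowed: a second objective can multiply the cost by $\sqrt q$.

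We have not determined the exact logarithmic factor or the optimal dependence on $r$. The lower bound concerns Lipschitz gradients and blocks of large dimension, and its H\"older and convex versions remain open. Algorithm~\ref{alg:main} requires $H$ and $\beta$, and it would be useful to have an adaptive version that also updates the solution of \eqref{eq:omega} cheaply.

\appendix
\section{Proofs adapted from the scalar case}\label{app:scalar}

\begin{proof}[Proof of Proposition~\ref{prop:benchmarks}]
\emph{Upper bounds.} For $r=1$, a partial gradient step of size $1/\Lmax$ on a uniformly chosen block is monotone. Its conditional expected decrease is at least $G(x^k)^2/(2q\Lmax)$. Summing up to the time $N_\epsilon$ gives $\mathbb E\,N_\epsilon\leq2q\Lmax\Delta\epsilon^{-2}$.

For any $r$, let $d$ be the element of least norm in the convex hull of the gradients at $x$. Then $\langle\nabla f_i(x),d\rangle\geq\|d\|^2$ for all $i$. So the step $-d/L$, which costs $q$ queries, decreases each objective by at least $G(x)^2/(2L)$. Hence $\mathcal N_r^{\mathrm{det}}\leq2qL\Delta\epsilon^{-2}$.

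\emph{Lower bounds.} By \cite{CDHS20}, in the form of \cite[Lemma~2]{ACDFSW23}, there is $\bar f:\R^T\to\R$ with the following properties:
\begin{itemize}
\item $\nabla\bar f$ is $152$-Lipschitz, and $\bar f(0)-\inf\bar f\leq12T$;
\item if $y_s=0$ for all $s\geq t$, then $\partial_s\bar f(y)=0$ for all $s>t$;
\item if $y_T=0$, then $\|\nabla\bar f(y)\|>1$.
\end{itemize}
Let each block be a copy of $\R^T$. Given $L'>0$ and sets $B_1,\dots,B_T$ of $m$ blocks each, let all the objectives equal
\[
\kappa\bar f(y),\qquad y_t:=\frac1\lambda\sum_{j\in B_t}[x_{(j)}]_t,\qquad\text{where}\quad\frac\kappa{\lambda^2}=\frac{L'}{152},\quad\frac{\sqrt m\,\kappa}\lambda=\epsilon .
\]
Then \eqref{eq:constants} holds with the constants $(L',\sqrt m\,L',mL')$, and $G>\epsilon$ when $y_T=0$. The gap is at most $\Delta$ for $T:=\lfloor\Delta/(12\kappa)\rfloor$. In both cases below $mL'\geq\Lmax/2$, so $T=\Theta(mL'\Delta\epsilon^{-2})$.

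For a deterministic method, take $m=\lceil q/2\rceil$ and $L'=L/q$. The problem belongs to $\mathcal F_r$ by \eqref{eq:admissible}. Split the queries into rounds of $\lfloor q/2\rfloor$. In round $t$, answer as if the queried block were not in $B_t$, and at the end of the round choose $B_t$ among the blocks not queried in it. By induction, no coordinate with index at least $t$ is revealed in round $t$. The answers in that round therefore depend only on $B_1,\dots,B_{t-1}$ and agree with the final problem. Thus $N_\epsilon\geq T\lfloor q/2\rfloor=\Omega(qL\Delta\epsilon^{-2})$.

For a randomized method, take $m=1$, $L'=\Lmax$ and $B_t=\{J_t\}$, with independent uniform $J_t$. The coordinates are revealed in order. Let $k_t$ be the number of queries made until coordinate $t$ is revealed, with $k_0=0$. The run agrees with the run for $B_t=\emptyset$ until block $J_t$ is queried after the first $k_{t-1}$ queries. As in the proof of Theorem~\ref{thm:lower}, the event that $k_t<\infty$ and $k_t-k_{t-1}\leq q/4$ has probability at most $1/4$. Hence $N_\epsilon\geq k_T>Tq/8$ with probability at least $1/2$, which gives $\mathcal N_1=\Omega(q\Lmax\Delta\epsilon^{-2})$.
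\end{proof}

\end{document}
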